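# The Cost of Holding a Thin-Film Surface on a Flexible Topography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much force on a flexible wall is needed to keep the free surface of a thin film within a distance $\delta$ of its initial shape throughout a time interval $[0,T]$. The setting is the one-dimensional lubrication model of Alrashidy, Kalogirou, Kalise and van der Zee, with positive thickness, positive wall tension and no disjoining pressure. The cost is the squared $L^2$ norm of the force. Every smooth shape compatible with the boundary conditions can be held for all time, at a mean cost $O(\delta^{-7/6})$ per unit time. If the pressure gradient of the shape has only simple zeros, this rate is optimal: beyond an explicit horizon the least cost is comparable to $T\delta^{-7/6}$, and every control of that order of cost makes the thickness reach at least a constant times $\delta^{-1/6}$. For linearly unstable cosine profiles on an initially flat wall the horizon is an exact threshold, below which the surface can be held with no error at finite cost.

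## 1. Introduction

Many uses of liquid films call for a free surface that keeps a prescribed shape. For a film with a steady through-flow, one can design a rigid topography that produces the shape [5, 11]. If liquid can be injected and withdrawn, a source term can make the shape a steady state [4, 13]. Regulation by electric fields has been studied numerically [14], and optimal control of the thin-film equation under state constraints is analysed in [7]. A closed film on an impermeable horizontal wall behaves differently. If such a film is positive and at rest, its surface is a capillary equilibrium, whatever the shape of the wall.

Alrashidy, Kalogirou, Kalise and van der Zee [1] introduced a model in which the wall is flexible and driven by a distributed force. They computed controls that minimise the mismatch of the surface at a final time. Their Example 5 has a stronger aim, which is to keep a cosine surface in place during the whole interval $[0,10]$. The computed surface leaves its target and then returns. This raises the question studied here: *for how long, and at what cost, can a wall hold a surface that is not an equilibrium?*

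This is an output-tracking problem. For the heat equation with boundary control, Bárcena-Petisco and Zuazua [2] bound the cost of approximate tracking from above and leave the optimal rate open. We know of no earlier bound on the tracking cost for the present model.

Several of our tools have known antecedents. Holding an output exactly leads to the zero dynamics of a control system [6]. Transport by travelling wall waves is classical [12], and Pandey et al. [10] studied it for a film with a free surface. Our use of wave phases as additional controls resembles the transverse-function method of Morin and Samson [9]. The a priori estimate uses the entropy of Bernis and Friedman [3], and the critical horizon comes from the convexity argument behind the Lax formula [8].

**Novelty and contributions.** Under the assumptions of Section 2 we prove the following.

1. Every smooth shape can be held within $\delta$ for all time, at a cost of at most $C(1+T)\delta^{-7/6}$ on $[0,T]$.
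2. If the pressure gradient of the shape has only simple zeros, the matching lower bound holds beyond an explicit time $T_c$. It covers all positive solutions, with no uniform bound imposed on the thickness from above or below.
3. In the same regime, every control with the optimal order of cost creates thicknesses of order at least $\delta^{-1/6}$, although the surface moves by at most $\delta$.
4. For linearly unstable cosine data, the cost stays bounded as $\delta\to0$ when $T<T_c$. In Example 5 of [1] the threshold is $T_c=625/63\approx9.92$.

Section 2 describes the model, and Section 3 states the results. Section 4 proves the lower bound, and Section 5 constructs the controls. Section 6 treats the cosine example, and Section 7 discusses the scope of the results. Three lemmas are proved in the appendices.

## 2. Model of the film and the flexible wall

### 2.1. State equation

Let $\Omega=(0,L)$. Write $h$ for the film thickness, $s$ for the wall height and $\mathcal H=h+s$ for the free surface. Without disjoining pressure, the model of [1] is

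$$
\begin{aligned}
&h_t-\big(\tfrac13h^3\mu_x\big)_x=0,\qquad \mu=-\tfrac1{C_a}(\mathcal H_{xx}+B_o\mathcal H),\\
&s_t-c^2s_{xx}-\tfrac{\gamma}{C_a}(h_{xx}+B_oh)=f,
\end{aligned}\tag{2.1}
$$

with $h_x=\mu_x=s_x=0$ at $x=0,L$. We assume

$$C_a>0,\qquad B_o\ge0,\qquad 0\le\gamma<c^2C_a.$$

In the scalings of [1], the last inequality says that the wall tension is positive.

We assume that the initial data $h_0>0$ and $s_0$ have smooth, even, $2L$-periodic extensions. The target surface, the mass and the driving field are

$$\bar h=h_0+s_0,\qquad M=\int_\Omega h_0\,dx,\qquad G=\frac{\bar h'''+B_o\bar h'}{3C_a}.$$

Thus $-3G$ is the pressure gradient of the target, and $G(0)=G(L)=0$.

### 2.2. Functional setting and a priori estimate

A *solution* on $[0,T]$ is a triple $(h,s,f)$ that satisfies (2.1) and the boundary conditions, with

$$h,s\in H^1(0,T;L^2)\cap L^2(0,T;H^2),\qquad \mu\in L^2(0,T;H^1),\qquad f\in L^2(0,T;L^2),$$

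and with $h>0$ on $\overline\Omega\times[0,T]$. A solution of mass $M$ is *$\delta$-holding* if the error $e=\mathcal H-\bar h$ satisfies $|e|\le\delta$ everywhere.

In the proofs we measure time in units of $3C_a$, and rename $c$, $f$ and $G$ accordingly. With $\mathcal L=\partial_x^3+B_o\partial_x$, we then have $G=\mathcal L\bar h$ and

$$h_t+q_x=0,\qquad q=h^3(G+\mathcal Le),\qquad s_t-c^2s_{xx}-\nu(h_{xx}+B_oh)=f,\tag{2.2}$$

where $0\le\nu<c^2$. The cumulative mass $U(x,t)=\int_0^xh$ satisfies $U_t=-q$. We set $U_0(x)=\int_0^xh_0$.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The symbols $\lesssim$ and $\asymp$ denote bounds with constants independent of $\delta$. For a solution on $[0,T]$, put

$$F^2=1+\int_0^T\!\!\int_\Omega\Big(s_t^2+s_{xx}^2+h_{xx}^2+\frac{q^2}{h^3}\Big)\,dx\,dt .$$

**Lemma 2.1.** *Let $\delta\le1$. Every $\delta$-holding solution starting from $(h_0,s_0)$ satisfies*
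$$F^2\le C\Big(1+T+\int_0^T\|f\|^2dt\Big),$$
*where $C$ is independent of $T$ and $\delta$.*

The proof is in Appendix A. For fixed $T$, every $\delta$-holding solution with $\delta\le1$ also satisfies

$$\iint\Big(\frac{h_x^4}{h^2}+h^6\Big)\lesssim F^2,\qquad \sup_t\|s\|_{H^1}\lesssim F,\qquad |s(x,t)-s(x,t')|\lesssim F|t-t'|^{1/4},\tag{2.3}$$

with constants independent of its initial state. Indeed, integration by parts gives $\int h_x^4/h^2=3\int h_x^2h_{xx}/h$, and hence $\int h_x^4/h^2\le9\|h_{xx}\|^2$. The Gagliardo–Nirenberg inequality gives $\int h^6\le M\|h\|_\infty^5\lesssim1+\|h_{xx}\|^2$. The mean of $s$ is bounded, so the second bound is the usual parabolic trace inequality. The third follows by applying $\|v\|_\infty^2\lesssim\|v\|\|v\|_{H^1}$ to $v=s(t)-s(t')$.

## 3. The holding problem

### 3.1. Cost function and main results

The *holding cost* is

$$\mathcal J(T,\delta)=\inf\Big\{\int_0^T\|f\|^2dt:\ (h,s,f)\text{ is a $\delta$-holding solution starting from }(h_0,s_0)\Big\}.$$

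It combines the control penalty of [1] with the maximum-norm measure of accuracy used there.

**Theorem 3.1.** *There are $C,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$ there is a $\delta$-holding solution, defined for all $t\ge0$ and starting from $(h_0,s_0)$, such that*
$$C^{-1}\le h\le C\delta^{-1/6},\qquad \int_0^T\|f\|^2dt\le C(1+T)\,\delta^{-7/6}\quad\text{for all }T>0.$$

For the converse we assume that

$$\text{all zeros of $G$ in $[0,L]$ are simple.}\tag{S}$$

If $G(x)\ne0$, let $I_x$ be the interval between $x$ and the next zero of $G$ downstream. This zero lies to the right if $G(x)>0$ and to the left if $G(x)<0$. Define

$$T_s=\frac1{\max\big(-2G'h_0^2-6Gh_0h_0'\big)},\qquad T_c=\inf_{G(x)\neq0}\ \frac{4\big(\int_{I_x}|G|^{-1/3}\big)^3}{27\big(\int_{I_x}h_0\big)^2}.\tag{3.1}$$

**Theorem 3.2.** *Assume* (S).

(a) *If $T<T_s$, then $\mathcal J(T,0)<\infty$.*

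(b) *For each $T_1>T_c$ there are $C,\delta_0>0$ such that*
$$C^{-1}\,T\,\delta^{-7/6}\le\mathcal J(T,\delta)\le C\,T\,\delta^{-7/6}\qquad\text{for all }T\ge T_1,\ 0<\delta\le\delta_0 .$$

(c) *For each $T_1>T_c$ and $K>0$ there are $C,\delta_0>0$ with the following property. If $T\ge T_1$ and $0<\delta\le\delta_0$, then every $\delta$-holding solution starting from $(h_0,s_0)$ with cost at most $KT\delta^{-7/6}$ satisfies $\max h\ge C^{-1}\delta^{-1/6}$.*

In particular $T_s\le T_c$, and exact holding is impossible beyond $T_c$.

### 3.2. Exact holding

If $e=0$, the thickness obeys the conservation law

$$h_t+(Gh^3)_x=0,\qquad\text{equivalently}\qquad U_t+GU_x^3=0.\tag{3.2}$$

*Proof of Theorem 3.2(a).* The characteristics $\dot X=3G(X)h^2$, $\dot h=-G'(X)h^3$, with $X(0)=x$, conserve $Gh^3$. Between consecutive zeros of $G$, the coordinate $y=\int G^{-1/3}dx$ ranges over a bounded interval, and

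$$y(X)=y(x)+3t\,|G(x)|^{2/3}h_0(x)^2 .$$

The derivative of the right-hand side with respect to $y(x)$ is $1+t(2G'h_0^2+6Gh_0h_0')$, which is positive for $t<T_s$. The map fixes both ends of the interval. These characteristics therefore stay inside the interval and do not cross.

At a zero of $G$ the characteristic is stationary. There $h=h_0(1+2tG'h_0^2)^{-1/2}$ is finite for $t<T_s$, and $\partial_xX=\exp\int3G'h^2\,dt>0$. Hence (3.2) has a smooth positive solution on $[0,T]$, even about both ends of $\Omega$. Put $s=\bar h-h$ and define $f$ by the wall equation. ∎

## 4. Lower bound on the cost

Under (3.2), liquid runs towards the zeros of $G$ at which $G'<0$. We show that a force of cost $o(\delta^{-7/6})$ can neither slow this flow nor accommodate the mass that it would accumulate. We assume (S) throughout this section.

### 4.1. A flux inequality

Fix a smooth, concave, nondecreasing function $\beta_1$ such that $\beta_1(u)=u$ for $u\le1$ and $\beta_1$ is constant for $u\ge2$. Fix $T>0$, $K\ge1$ and a time interval $I\subset[0,T]$.

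Let $J$ be an interval of length $r\in[\delta^{6/25},1]$. Suppose that the concentric open interval $J'$ of length $2r$ lies in $\Omega$, and that $r/K\le|G|\le Kr$ on $J'$. Let $\chi\in C_c^\infty(J)$ satisfy $0\le\chi\le1$ and $r|\chi'|+r^2|\chi''|\le K$. For a $\delta$-holding solution, define

$$H=\delta^{-1/6}r^{-1/3},\qquad \beta(h)=H\beta_1(h/H),\qquad b=\chi^2\beta(h),\qquad A=\int_I\!\int_\Omega b^3,$$

$$R=\delta^{7/6}r^{-5/3}(F^2+r^{-5}),\qquad \vartheta=\min\{1,\ \delta^{1/6}(1+\max h)\}.$$

**Lemma 4.1.** *If $F^2\le K\delta^{-7/6}$ and $\delta$ is small, then*

$$\int_I\!\int_\Omega\chi^6\operatorname{sgn}(G)\,q\ \ge\ \int_I\!\int_\Omega|G|\,b^3-Cr\Big(\vartheta^{1/8}R^{1/2}(A+R)^{1/2}+\delta^{1/300}A\Big).\tag{4.1}$$

*Neither $C$ nor the smallness condition depends on $J$, $\chi$ or the solution.*

The proof is in Appendix B.

### 4.2. The limit of cheap controls

**Proposition 4.2.** *Consider a sequence of $\delta_n$-holding solutions on a fixed interval $[0,T]$ such that*

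$$\delta_n\to0,\qquad \sup_n\delta_n^{7/6}F_n^2<\infty,\qquad \vartheta_n^{1/4}\delta_n^{7/6}F_n^2\to0.\tag{4.2}$$

*Then $T\le T_0:=M^{-2}\big(\int_\Omega|G|^{-1/3}\big)^3$. If all the solutions start from $(h_0,s_0)$, then $T\le T_c$.*

*Proof. Step 1: mass does not concentrate.* Take $I=[0,T]$. Since $q=-U_t$ and $0\le U\le M$, the left-hand side of (4.1) is at most $Mr$. Hence $A\lesssim1+R$. The condition $r\ge\delta^{6/25}$ gives $\delta/r^4\le r^{1/6}$, so

$$A\lesssim r^{-5/3}+r^{-2}(\delta/r^4)^{7/6}\lesssim r^{-11/6}.$$

The set $\{\chi=1,\ h>H\}$ has measure at most $A/H^3$. Hölder's inequality and (2.3) give

$$\iint_{\{\chi=1,\,h\le H\}}h\lesssim A^{1/3}r^{2/3}\lesssim r^{1/18},\qquad \iint_{\{\chi=1,\,h>H\}}h\lesssim F^{1/3}\Big(\frac A{H^3}\Big)^{5/6}\lesssim\delta^{2/9}r^{-25/36}.\tag{4.3}$$

The last quantity is also at most $r^{1/18}$.

By (S), the points at distance comparable to $r$ from a zero of $G$ are covered by boundedly many sets $\{\chi=1\}$, with $K$ independent of $r$. The points within $C\delta^{6/25}$ of a zero contribute at most $CF^{1/3}\delta^{1/5}\lesssim\delta^{1/180}$ to $\iint h$, by the $L^6$ bound. Summing over dyadic scales, we find for small $r$ that

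$$\int_0^T\!\!\int_{\operatorname{dist}(x,\{G=0\})<r}h_n\lesssim r^{1/18}+\delta_n^{1/180}.$$

Away from the zeros, the bound on $A$ and (4.3) show that $h_n$ is the sum of a sequence bounded in $L^3$ and a sequence tending to zero in $L^1$. Thus $(h_n)$ is equi-integrable, and a subsequence converges weakly in $L^1$ to some $h\ge0$. For almost every $t$, the function $U(x,t)=\int_0^xh$ is continuous in $x$, and $U(L,t)=M$.

*Step 2: the flow is not slowed.* Fix $\chi$ and $I=[t_1,t_2]$. By (4.2), the error term in (4.1) tends to zero. Also $b_n\rightharpoonup\chi^2h$ in $L^3$. By convexity,

$$\liminf_n\int_\Omega\chi^6\operatorname{sgn}(G)\big(U_n(\cdot,t_1)-U_n(\cdot,t_2)\big)\ge\int_{t_1}^{t_2}\!\!\int_\Omega\chi^6|G|h^3 .$$

We have $U_n\to U$ weakly-$*$ in $L^\infty$. Apply Fatou's lemma in $(t_1,t_2)$, and let $\chi$ range over a countable family of shrinking bumps. We obtain

$$\operatorname{sgn}(G(x))\big(U(x,t_1)-U(x,t_2)\big)\ge\int_{t_1}^{t_2}|G|h^3\,dt\tag{4.4}$$

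for almost all $x$ and $t_1<t_2$. If the initial data are fixed, the same argument with $t_1=0$ gives

$$\operatorname{sgn}(G)\,(U_0-U)\ge0.\tag{4.5}$$

*Step 3: bounds on $T$.* By (4.4), $\int_0^T|G|h^3dt\le M$ for almost every $x$. Therefore

$$MT=\iint h\le T^{2/3}M^{1/3}\int_\Omega|G|^{-1/3},$$

which is the bound $T\le T_0$.

Now let the initial data be fixed. Take $x_0$ with $G(x_0)>0$; the other sign is symmetric. Write $I_{x_0}=(x_0,x_*)$ and $y_*=\int_{I_{x_0}}G^{-1/3}$. For $0<T'<T$, put $u=(y_*/(3T'))^{1/2}$. Young's inequality gives $Gh^3\ge3u^2G^{1/3}h-2u^3$. In the coordinate $y=\int_{x_0}^xG^{-1/3}$, (4.4) therefore implies

$$U_t\le0,\qquad U_t+3u^2U_y\le2u^3$$

in distributions on the component of $\{G>0\}$ that contains $x_0$.

Mollify in $(y,t)$, and integrate first along the line $y=3u^2t$ and then forward in time. With (4.5), this gives $U(x,t)\le U_0(x_0)+2u^3T'$ for $x_0<x<x_*$ and almost every $t>T'$. By continuity, the bound holds at $x_*$.

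On the other hand, $U(x_*,t)\ge U_0(x_*)$. If $x_*=L$, both sides equal $M$. Otherwise $G<0$ just to the right of $x_*$, and the inequality follows from (4.5) and continuity. Consequently

$$\int_{I_{x_0}}h_0\le2u^3T'=2(y_*/3)^{3/2}(T')^{-1/2}.$$

Since $x_0$ and $T'<T$ were arbitrary, $T\le T_c$. ∎

*Proof of Theorem 3.2(b) and (c).* The upper bound in (b) follows from Theorem 3.1. Suppose that the lower bound in (b) fails, or that (c) fails. Then there are $\delta_n\to0$, $T_n\ge T_1$ and $\delta_n$-holding solutions of cost $K_nT_n\delta_n^{-7/6}$, where $K_n$ is bounded and $K_n\vartheta_n^{1/4}\to0$.

If a subsequence of $T_n$ is bounded, restrict those solutions to $[0,T_1]$. Lemma 2.1 gives (4.2), so $T_1\le T_c$. This is a contradiction.

If $T_n\to\infty$, divide $[0,T_n]$ into intervals of length $T_0+1$ and a remainder. By Lemma 2.1, the restriction to one of these intervals has $F^2\lesssim1+K_n\delta_n^{-7/6}$. These restrictions satisfy (4.2), which contradicts the first assertion of Proposition 4.2. ∎

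## 5. Construction of the control

We now prove Theorem 3.1. The notation of Section 4 is not used here.

The construction is guided by the following heuristic. A ridge of liquid of width $\lambda=\delta^{1/3}$ and thickness $E$, lying in a moving groove of the wall, can travel at speed $E^2$ while disturbing the surface by $O(\delta)$. It transports mass at rate $E^3\lambda$, and it costs $E^2\lambda^{-3}+E^6\lambda^{-1}$ per unit time. The cost per unit of transport is least when $E\asymp\lambda^{-1/2}$, and it is then of order $\delta^{-7/6}$.

We therefore let the film follow (3.2), and periodically send such a ridge across $\Omega$ to return the liquid that has drained. Fine travelling corrugations cancel the pressure differences that the motion of the ridge would create.

### 5.1. Reduction to three moment conditions

It suffices to construct $U$, with $h=U_x>0$, and $e$ such that

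$$\mathcal Le=\mathcal R:=-U_t/h^3-G.\tag{5.1}$$

The initial conditions are $U=U_0$ and $e=0$. The boundary conditions are $U(0,t)=0$, $U(L,t)=M$, and $U_{xx}=e_x=0$ at both ends. We then put $s=\bar h+e-h$ and define $f$ by the wall equation, so that

$$\|f\|\lesssim1+\|h_t\|+\|h_{xx}\|+\|e_t\|+\|e_{xx}\|.\tag{5.2}$$

Let $\kappa(x)=(1-\cos\sqrt{B_o}\,x)/B_o$, with $\kappa(x)=x^2/2$ if $B_o=0$. The operator

$$\mathcal Ky(x)=\int_0^x\kappa(x-x')y(x')\,dx'$$

is a right inverse of $\mathcal L$. Call $y$ *balanced* if it is orthogonal to the three-dimensional kernel of $\mathcal L$. If $y$ is balanced and supported in an interval, then $\mathcal Ky$ is supported in the same interval.

Fix nonzero functions $\chi_1,\chi_2,\chi_3\in C_c^\infty(0,1)$, supported in three disjoint closed intervals. Consider an interval of length $\ell$, called a *cell*, with affine coordinate $\zeta\in[0,1]$. Given positive parameters $D,\epsilon,N$, a function $\eta$ and phases $\theta\in\mathbb R^3$, put

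$$u=\frac{D\epsilon\ell}{N}\sum_{i=1}^3\chi_i(\zeta)\sin(N\zeta-\theta_i),\qquad h=D\eta(\zeta)+u_x.\tag{5.3}$$

**Lemma 5.1.** *For each $K\ge2$ there are $\epsilon_0,C>0$ with the following property. Suppose that*
$$\eta\ge1/K,\qquad\|\eta\|_{C^{11}}\le K,\qquad \epsilon+N^{-1}+\ell+N^{-11}/\epsilon\le\epsilon_0.$$
*Let $|y|\le\varrho$, with $y$ supported in an interval of length at most $K\ell$ that contains the cell. Then $h\asymp D$, and there is a unique $\omega\in\mathbb R^3$ for which*
$$\tilde y=y-h^{-3}\sum_i\omega_i\,\partial_{\theta_i}u$$
*is balanced. Moreover,*
$$|\omega|\le\frac{C\varrho ND^2}{\ell\epsilon^2},\qquad|\tilde y|\le\frac{C\varrho}\epsilon,\qquad|\mathcal K\tilde y|\le C\varrho\ell^3\Big(1+\frac1{\epsilon N^3}\Big).$$
*If the cell and $N$ are fixed and the other data depend smoothly on parameters, then so does $\omega$. If $|y_t|\le\Lambda\varrho$ and $|\dot\theta|+|(h/D)_t|\le\Lambda$ for such a parameter $t$, then $|\tilde y_t|\le C\Lambda\varrho/\epsilon^2$.*

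The proof is in Appendix C.

### 5.2. The moving ridge

Let $\lambda$ be small, and put $\tau=\lambda^{1/2}$ and $\psi(x)=\sin(\pi x/L)$. Let $U^n$ solve (3.2) for $|t-n\tau|\le\tau$, with

$$U^n(\cdot,n\tau)=\begin{cases}U_0,&n\text{ even},\\ U_0-K_0\tau\psi,&n\text{ odd}.\end{cases}$$

For small $\lambda$, the method of characteristics gives solutions that are uniformly smooth and satisfy $h_0/2\le U^n_x\le2h_0$. The functions $U^n-Mx/L$ are odd about both ends of $\Omega$.

On the period $[n\tau,(n+1)\tau]$, let $U^+$ and $U^-$ be the members of $\{U^n,U^{n+1}\}$ with even and odd index, respectively. Since $|G|\lesssim\psi$, we have $|U^n_t|\le C\psi$ with $C$ independent of $K_0$. We may therefore fix $K_0$ so that

$$U^+-U^-=\tau v,\qquad v\asymp\psi.$$

All $x$-derivatives of $v$ are bounded uniformly in $\lambda$.

The ridge has centre $\xi(t)\in[\lambda,L-\lambda]$ and occupies the *window* $|z|\le1$, where $z=(x-\xi)/\lambda$. Put

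$$\Sigma(z)=\frac{15}{16}\int_{-1}^z(1-z'^2)_+^2\,dz',\qquad E(\xi)=1+\frac{\psi(\xi)}\tau,\qquad \bar U=U^-+\tau vS .$$

For even $n$, define $\xi$ and $S$ on the four quarters of the period as follows.

1. $\xi=\lambda$ and $S=1$.
2. $\xi=\lambda$, and $S$ passes from $1$ to $\Sigma(z)$ by convex combination.
3. $S=\Sigma(z)$, and $\xi$ travels from $\lambda$ to $L-\lambda$.
4. $\xi=L-\lambda$, and $S$ passes from $\Sigma(z)$ to $0$ by convex combination.

The convex combinations use a fixed smooth function of $(t-n\tau)/\tau$ that is constant near the ends of the quarter. For odd $n$, run this schedule backwards. Then $\bar U=U^n$ near $t=n\tau$, and $\bar U$ solves (3.2) outside the window. It satisfies the boundary conditions, because $v$, $v_{xx}$ and $S_x$ vanish at both ends of $\Omega$.

During the travel we take $\dot\xi=\sigma(t)E(\xi)^2$. Here $\sigma$ is a multiple of a fixed smooth bump in $(t-n\tau)/\tau$, positive inside the quarter. Since $\int_\lambda^{L-\lambda}E^{-2}d\xi\asymp\tau$, the required multiple is comparable to $1$. Hence

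$$1\le E\lesssim\lambda^{-1/2},\qquad|\dot\xi|\lesssim E^2,\qquad|\ddot\xi|\lesssim E^2/\lambda,\qquad\int_{n\tau}^{(n+1)\tau}E^2\,dt\lesssim1.\tag{5.4}$$

For the last bound, note that when $E\ge2$, the integral of $E^{-2}$ from $\xi$ to either end of its range is $\gtrsim\tau$. At such times $\sigma\gtrsim1$, so $E^2dt\lesssim|d\xi|$.

### 5.3. The corrugations

Partition the window into cells that are fixed in the variable $z$. Each cell has a size parameter $d\le1$ such that

$$\max\{1-|z|,\lambda^{1/4}\}\asymp d\ \text{ on the cell},\qquad \ell\asymp\lambda d^{4/3}.$$

To obtain the partition, cut the dyadic intervals in $1-|z|$, and two end intervals of length comparable to $\lambda^{1/4}$, into equal parts. The *central cell* is $|z|\le\frac12$, with $d=1$. On each cell set

$$D=1+Ed^2,\qquad p=\frac{Ed^2}D\in\Big[\frac{d^2}2,1\Big],\qquad N=N_0d^{-4/15},\qquad\epsilon=\frac{p\,d^{4/5}}{N_0}.$$

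In the window, $\psi(x)/\tau=E-1+O(\tau)$. Also $\Sigma'\asymp(1-|z|)^2$ and $E\lambda^{1/2}\lesssim1$, and $E\asymp1$ while the ridge is parked. It follows that $\bar U_x=D\eta$, where $\eta\ge1/K$ and $\|\eta\|_{C^{11}}\le K$ with $K$ independent of $\lambda$, $N_0$ and the cell. Moreover,

$$N^{-11}/\epsilon\le2N_0^{-10}d^{2/15}.$$

We fix $N_0$ large enough for Lemma 5.1 to apply on every cell, and for the start-up in Section 5.5. The wavenumber on a cell is

$$k=N/\ell\asymp\lambda^{-1}d^{-8/5}\lesssim\lambda^{-7/5}.$$

Let $\mathcal U(x,t,\xi,\theta)$ be the sum of $\bar U$ and the functions (5.3) over all cells. Each cell has its own three phases. Put $U(x,t)=\mathcal U(x,t,\xi(t),\theta(t))$. Then

$$\mathcal R=y_0+y_1-h^{-3}\,\mathcal U_\theta\cdot\dot\theta,\qquad y_0=-\frac{\mathcal U_t}{h^3}-G,\qquad y_1=-\frac{\dot\xi\,\mathcal U_\xi}{h^3}.$$

Both $y_0$ and $y_1$ are supported in the window. We have $|\mathcal U_t|\lesssim1$, and $|\mathcal U_\xi|\lesssim Ed^2$ on each cell. Therefore

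$$|y_0|\lesssim1,\qquad|y_1|\lesssim E^3d^2D^{-3}=p^3d^{-4}.$$

Apply Lemma 5.1 on each cell, taking for $y$ the restriction of $y_1$ to that cell. On the central cell, add the whole of $y_0$ to $y$. In every case we may take $\varrho=Cp^3d^{-4}$.

The lemma supplies a smooth vector field $\omega(t,\theta)$ that is periodic in $\theta$. Let $\theta$ solve $\dot\theta=\omega(t,\theta)$; its solutions exist for all time. Then $\mathcal R=\sum\tilde y$ is balanced. Thus $e=\mathcal K\mathcal R$ solves (5.1) exactly, is supported in the window, and has $e_x=0$ at both ends of $\Omega$.

### 5.4. Error and cost

We have $\epsilon N^3\asymp p$ and $Ed^{-2}+E^2\lesssim1/\lambda$. On each cell, Lemma 5.1 therefore gives

$$|\dot\theta|\lesssim kd^{-8/5}(Ed^{-2}+E^2)\lesssim k^2,\qquad|\tilde y|\lesssim d^{-24/5}\lesssim\lambda^{-6/5},\qquad|\mathcal K\tilde y|\lesssim p^2\lambda^3 .$$

At any point, at most two of the functions $\mathcal K\tilde y$ are nonzero. Hence

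$$|e|\lesssim\lambda^3,\qquad|e_x|\lesssim\lambda^{4/5},\qquad|e_{xx}|\lesssim\lambda^{-1/5}.\tag{5.5}$$

The ridge contributes $O(E\lambda^{-2})$ to $h_t$ and $h_{xx}$. The corrugation $u_x$ has amplitude $O(Ed^{14/5})$, wavenumber $k$, and frequency at most $C(|\dot\theta|+k|\dot\xi|)\lesssim k^2$. Thus $|h_t|+|h_{xx}|\lesssim E\lambda^{-2}d^{-2/5}$ on each cell. Both derivatives are bounded outside the window, so

$$\|h_t\|^2+\|h_{xx}\|^2\lesssim E^2\lambda^{-3}\int_{-1}^1(1-|z|)^{-4/5}dz\lesssim E^2\lambda^{-3}.\tag{5.6}$$

To bound $e_t$, differentiate in time at fixed $z$, so that the cells do not move. The derivatives of $h/D$, $\mathcal U_\xi$ and $\mathcal U_t$ are then $O(k^2)$, $O(Ed^2k^2)$ and $O(\lambda^{-2})$, respectively. Together with (5.4), this shows that the last assertion of Lemma 5.1 applies with $\Lambda=C\lambda^{-14/5}$.

Since $\varrho/\epsilon^2\lesssim d^{-28/5}\lesssim\lambda^{-7/5}$, the derivative of $\mathcal R$ at fixed $z$ is $O(\lambda^{-21/5})$. The operator $\mathcal K$ commutes with translations of the window, so

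$$|e_t|\lesssim\lambda^3\lambda^{-21/5}+|\dot\xi e_x|\lesssim\lambda^{-6/5}.\tag{5.7}$$

### 5.5. Starting from the given data

It remains to create the corrugations. For $0\le t\le3\lambda$ we have $\xi=\lambda$, $E\asymp1$ and $\bar U=U^0$. Let $\alpha:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$ and equal to $1$ on $[\frac12,\infty)$. With all phases zero, put

$$U=U^0+\alpha(t/\lambda)\sum_{\rm cells}u+\lambda\sum_{i=1}^3a_i(t)\chi_i(\zeta)^2,$$

where $\zeta$ is the coordinate of the central cell. Then

$$\mathcal R=G\Big(\frac{(U_x^0)^3}{h^3}-1\Big)-\frac{\alpha'}{\lambda h^3}\sum_{\rm cells}u-\lambda\sum_i\dot a_i\frac{\chi_i^2}{h^3}.$$

While $a$ is small, the moment matrix of the functions $\chi_i^2/h^3$ is uniformly invertible, by the determinant argument of Appendix C. Requiring $\mathcal R$ to be balanced therefore gives an ordinary differential equation for $a$. We solve it with $a(0)=0$.

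In the window, $|G|\le C\lambda$ and $|u|\le C\lambda N_0^{-2}$, with $C$ independent of $N_0$. Hence $\lambda|\dot a|\le C(\lambda+N_0^{-2})$, so $a$ exists and stays small on $[0,3\lambda]$. During this stage $\mathcal R=O(1)$ and $\mathcal R_t=O(1/\lambda)$, so (5.5)–(5.7) hold for $e=\mathcal K\mathcal R$. Near $t=0$ we have $U=U^0$ and $e=0$.

Now multiply $a$ by a smooth cutoff in $t/\lambda$ that equals $1$ for $t\le2\lambda$ and vanishes near $t=3\lambda$. From $t=\lambda$ onwards, regard the term containing $a$ as part of $\bar U$. This preserves all the bounds on $\bar U$ used above. Start the equation $\dot\theta=\omega$ from $\theta(\lambda)=0$.

On $[\lambda,2\lambda]$ we have $y_1=0$, and $y_0$ is balanced when $\theta=0$. Thus $\theta=0$ on this interval, and the two stages agree there.

Finally, (5.2) and (5.4)–(5.7) give

$$\int_0^T\|f\|^2dt\lesssim\lambda^{-3}\int_0^TE^2dt\lesssim\lambda^{-3}\Big(1+\frac T\tau\Big)\le(1+T)\lambda^{-7/2}.$$

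We also have $1\lesssim h\lesssim\lambda^{-1/2}$ and $|e|\le C_1\lambda^3$. Choosing $\lambda=(\delta/C_1)^{1/3}$ proves Theorem 3.1. ∎

## 6. Example: holding a cosine surface

**Corollary 6.1.** *Let $s_0=0$ and $h_0=1+h_A\cos kx$. Assume that $0<h_A<1$, that $k=m\pi/L$ for an integer $m\ge1$, and that $k^2<B_o$. Then*

$$T_s=T_c=\frac{3C_a}{2h_A(1+h_A)^2k^2(B_o-k^2)}.$$

*For $T<T_c$ the surface can be held exactly at finite cost. For $T>T_c$ we have $\mathcal J(T,\delta)\asymp\delta^{-7/6}$ as $\delta\to0$.*

*Proof.* Here $G=-G_0\sin kx$ with $G_0=h_Ak(B_o-k^2)/(3C_a)>0$, so (S) holds. The function

$$-2G'h_0^2-6Gh_0h_0'=2G_0k\,h_0^2\cos kx-6G_0k\,h_Ah_0\sin^2kx$$

attains its maximum at $x=0$. Thus $T_s=1/(2G_0k(1+h_A)^2)$. The quotient that defines $T_c$ tends to the same value as $x\downarrow0$, so $T_c\le T_s$. The reverse inequality follows from Theorem 3.2. ∎

Example 5 of [1] has $C_a=B_o=1$, $h_A=1/2$ and $k=2/5$, which gives $T_c=625/63\approx9.92$. The horizon $T=10$ used there lies just beyond the threshold. On that interval no square-integrable force holds the surface of a positive film exactly, while every positive tolerance can be met. This does not conflict with the computations of [1], whose cost function penalises only the final mismatch.

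## 7. Discussion

For shapes that satisfy (S), and beyond the horizon $T_c$, holding the surface within $\delta$ costs a quantity comparable to $\delta^{-7/6}$ per unit time. No strategy with uniformly bounded thickness attains this rate. In particular, a train of small wall undulations cannot attain it.

We have not determined the cost for $T_s\le T\le T_c$, a range that reduces to a single point for the data of Section 6. The lower bound does not cover degenerate zeros of $G$ or films that touch the wall, and neither bound includes disjoining pressure.

The results concern the model (2.1). The grooves in the construction steepen as $\delta\to0$, so at a fixed physical aspect ratio they eventually leave the range of lubrication theory. It would be useful to know how the exponent changes when the bending stiffness of the wall is included.

## Appendix A. Proof of the a priori estimate

Put $P=\mathcal H_{xx}+B_o\mathcal H$. Then $q=h^3P_x$, and the wall equation reads

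$$s_t-(c^2-\nu)s_{xx}+\nu B_os=f+\nu P.$$

Integration by parts gives

$$\frac d{dt}\int\frac1{2h}+\|P\|^2=\int P(s_{xx}+B_o\mathcal H),\tag{A.1}$$

$$\frac12\frac d{dt}\|s_x\|^2+(c^2-\nu)\|s_{xx}\|^2+\nu B_o\|s_x\|^2=-\int(f+\nu P)s_{xx},\tag{A.2}$$

$$\frac12\frac d{dt}\int(\mathcal H_x^2-B_o\mathcal H^2)+\int\frac{q^2}{h^3}=-\int Ps_t.\tag{A.3}$$

Add $\nu$ times (A.1) to (A.2). The terms containing $Ps_{xx}$ cancel. Since $\mathcal H$ is bounded, Young's inequality bounds $\iint s_{xx}^2$ by $C(1+T+\iint f^2)$.

Then (A.1) gives the same bound for $\iint P^2$, and hence for $\iint h_{xx}^2$. The mean of $s$ is bounded, so the wall equation gives the bound for $\iint s_t^2$. Finally, (A.3) gives it for $\iint q^2/h^3$. ∎

## Appendix B. Proof of the flux inequality

By reflection, we may assume that $G>0$ on $J'$. All space–time integrals are over $I\times J'$. With $\sigma(h)=1-\beta(h)^3/h^3$, we have

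$$\chi^6q=Gb^3+b^3\mathcal Le+\chi^6\sigma(h)q.\tag{B.1}$$

We estimate the last two terms separately.

### B.1. The term $b^3\mathcal Le$

Put $\Phi=|h_{xx}|+h_x^2/h+r^{-2}h$ and $Z^2=F^2+r^{-5}$. By (2.3) and the inequality $\|h\|_{L^2(J')}\lesssim r^2\|h_{xx}\|+r^{-1/2}M$, we have $\iint\Phi^2\lesssim Z^2$. The definition of $b$ gives

$$b\le\min\{2\vartheta H,\ r^2\Phi\},\qquad|b_x|+\frac{b|h_x|}h\lesssim(b\Phi)^{1/2},\qquad|b_{xx}|+\frac{b|h_{xx}|}h\lesssim\Phi.\tag{B.2}$$

Note that $\vartheta H\ge1$ and $Z\ge1$. Set $S=\delta(\vartheta H)^{3/2}Z$ and

$$X=\iint b^4e_x^2,\qquad Y=\iint b^5e_{xx}^2,\qquad V=\iint b^4\Phi e_x^2,\qquad W=\iint b^8e_x^4 .$$

In $X$ and $W$, integrate one factor $e_x$ by parts and use $|e|\le\delta$. This gives

$$X\lesssim\delta A^{1/2}(Y+V)^{1/2},\qquad W\lesssim\delta(\vartheta H)^{3/2}\big(W^{1/2}Y^{1/2}+W^{3/4}Z^{1/2}\big).\tag{B.3}$$

Since $V\lesssim ZW^{1/2}$, the second inequality implies

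$$V\lesssim SY^{1/2}+S^2.\tag{B.4}$$

Next, multiply $h_t+q_x=0$ by $b^5h^{-3}e$. With $\Theta=h^3(b^5h^{-3})_x$, we obtain

$$\iint b^5h^{-3}e\,h_t=\iint(e_{xxx}+B_oe_x+G)(b^5e_x+\Theta e).\tag{B.5}$$

By (B.2), $|\Theta|\lesssim b^{9/2}\Phi^{1/2}$ and $|\Theta_x|\lesssim b^4\Phi$. We integrate by parts in the three terms on the right.

- The term containing $e_{xxx}$ equals
$$-Y-\iint e_{xx}\big((5b^4b_x+\Theta)e_x+\Theta_xe\big)=-Y+O\big(Y^{1/2}V^{1/2}+Y^{1/2}S\big).$$
- The term containing $B_o$ equals $B_o\iint(b^5e_x^2-\frac12\Theta_xe^2)=O(V+S^2)$.
- The term containing $G$ equals $\iint e\,(G\Theta-(Gb^5)_x)$. Its modulus is at most
$$C\delta r\iint b^{9/2}\Phi^{1/2}\lesssim\delta rZ^{1/2}\big((\vartheta H)^3A\big)^{3/4}.$$

For the left-hand side of (B.5), write $h=w+e$ with $w=\bar h-s$. Let $g(h)=\beta(h)^5/h^3$, extended by zero to $h\le0$. The chain rule gives

$$g(h)\,e\,h_t=\partial_t\int_0^eg(w+a)\,a\,da-s_t\int_0^eg(w+a)\,da .$$

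In these integrals $\chi^{10}g(w+a)\lesssim b^2+\delta^2$. The left-hand side of (B.5) is therefore $O\big(S^2+\delta Z(\vartheta HA)^{1/2}\big)$.

Combining these bounds with (B.4) and Young's inequality, we find

$$Y+V\lesssim S^2+\delta Z(\vartheta HA)^{1/2}+\delta rZ^{1/2}\big((\vartheta H)^3A\big)^{3/4}.$$

Substitute $Z=\delta^{-7/12}r^{5/6}R^{1/2}$ and $H=\delta^{-1/6}r^{-1/3}$. Each of the three terms is at most $\vartheta^{1/2}\delta^{1/3}r^{2/3}(A+R)$. By (B.3),

$$X\lesssim\vartheta^{1/4}\delta^{7/6}r^{1/3}(A+R).$$

Finally, $|(b^3)_{xx}|+B_ob^3\lesssim b^2\Phi$, and so

$$\Big|\iint b^3\mathcal Le\Big|\lesssim\iint b^2\Phi|e_x|\lesssim ZX^{1/2}\lesssim r\,\vartheta^{1/8}R^{1/2}(A+R)^{1/2}.\tag{B.6}$$

### B.2. The term $\chi^6\sigma(h)q$

The function $\sigma$ vanishes for $h\le H$. It satisfies $0\le\sigma\le1$ and $|\sigma'(h)|\lesssim H^3h^{-4}$. If $\vartheta<1$, then $h<H$ everywhere and this term vanishes. We may therefore assume that $\vartheta=1$.

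*Time averages.* Divide $I$ into intervals of equal length $\tau\asymp\delta^{7/4}$. On one of them, denote the time average by $\langle\cdot\rangle$, and put

$$\hat h=\langle h\rangle,\qquad\hat q=\langle q\rangle,\qquad\Xi=\langle|s_t|\rangle+\frac{2\delta}\tau,\qquad\varrho=H^{-5/2}\,\tau\,\Xi\,\big\langle|q|h^{-3/2}\big\rangle .$$

Since $h=\bar h-s+e$, we have $|h-\hat h|\le\tau\Xi$ and $|\hat q_x|\le\Xi$. By (2.3), we also have $|h-\hat h|\lesssim\delta^{-7/48}=o(H)$. Thus $h\asymp\hat h$ wherever $\hat h\ge H/2$. At such points,

$$\big|G+\mathcal L\langle e\rangle-\hat q/\hat h^3\big|\lesssim\varrho,\qquad\big|\langle\sigma(h)q\rangle-\sigma(\hat h)\hat q\big|\lesssim H^3\varrho.\tag{B.7}$$

Moreover, $\langle\sigma(h)q\rangle=0$ unless $\hat h>3H/4$.

*Decomposition.* Let $\ell=K_1(\delta/r)^{1/3}$, where $K_1$ is a large constant. For small $\delta$ we have $\ell<r/2$. Consider the components of $\{x\in J':\hat h>H/2\}$ that meet $\{x\in J:\hat h>3H/4\}$. Call a component of length less than $\ell$ a *short piece*. Cut each other component into *long pieces*, with lengths in $[\ell,2\ell]$.

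We bound $\sup_O\hat q$ from below on each piece $O$. Let $0\le\varphi\le1$ be a fixed smooth bump, rescaled to an interval of length $d\le2\ell$. Integration by parts gives $|\int\varphi\,\mathcal L\langle e\rangle|\lesssim\delta d^{-2}$.

On a long piece, rescale $\varphi$ to $O$. Since $r\ell^3=K_1^3\delta$, we can fix $K_1$ so that $\int\varphi(G+\mathcal L\langle e\rangle)\ge0$. Hölder's inequality gives $\int\varphi\hat h^{-3}\ge M^{-3}(\int\varphi)^4\gtrsim\ell^4$. By (B.7),

$$\sup_O\hat q\ge-C\ell^{-4}\int_O\varrho .$$

At the ends of a short piece, $\hat h=H/2$. The piece therefore contains an interval, of length $d$ say, on which $\hat h$ passes from $H/2$ to $3H/4$ and stays between these values. By Hölder's inequality and (2.3),

$$H^2d^{-3}\lesssim\int_O\hat h_x^4/\hat h^2,\qquad H/4-2\delta\le d^{1/2}\|(\bar h-\langle s\rangle)_x\|\lesssim d^{1/2}F .$$

Rescale $\varphi$ to this interval, and use $G\ge0$ and (B.7). We obtain

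$$\sup_O\hat q\ge-\frac{CH^3}d\Big(\frac\delta{d^2}+\int_O\varrho\Big)\ge-C\delta H\int_O\frac{\hat h_x^4}{\hat h^2}-CHF^2\int_O\varrho .$$

The oscillation of $\hat q$ on a piece is at most $\int_O\Xi$. Each of $\ell^{-3}$, $\ell HF^2$ and $H^3$ is $O(\delta^{-1}r^{-2/3})$. On every piece, the negative part of $\hat q$ therefore satisfies

$$|O|\sup_O\hat q_-\lesssim\int_O\Big(\ell\,\Xi+\delta^{-1}r^{-2/3}\varrho+\ell\delta H\frac{\hat h_x^4}{\hat h^2}\Big).\tag{B.8}$$

*Summation.* On each piece, let $\rho$ be the sum of $\chi^6$ and its mean over that piece. Put $\rho=0$ elsewhere. Then $\rho\le2$. Since $\beta(h)\gtrsim H$ on the pieces, we have $\iint\rho\lesssim A/H^3$.

The integration by parts used for (2.3) applies to $\hat h$ and gives $\iint\hat h_x^4/\hat h^2\le9F^2$. Summing (B.7) and (B.8) over all pieces and time intervals, we get

$$-\iint\chi^6\sigma(h)q\lesssim\ell\delta HF^2+\ell\iint\rho\,\Xi+\delta^{-1}r^{-2/3}\iint\rho\varrho .$$

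The first term is $O(rR)$. By the Cauchy–Schwarz inequality, the second is at most a constant times

$$\ell F\Big(\frac A{H^3}\Big)^{1/2}+\ell\,\delta^{-3/4}\frac A{H^3}\lesssim r(RA)^{1/2}+\Big(\frac\delta{r^4}\Big)^{1/12}rA .$$

Since $\iint q^2/h^3\le F^2$, the third is at most a constant times

$$\delta^{7/6}r^{1/6}F\Big(F+\delta^{-3/4}\Big(\frac A{H^3}\Big)^{1/2}\Big)\lesssim rR+r(RA)^{1/2}.$$

Finally, $\delta/r^4\le\delta^{1/25}$. These bounds, together with (B.1) and (B.6), prove (4.1). ∎

## Appendix C. Proof of the corrugation lemma

Put $\varphi_i=N\zeta-\theta_i$. On the support of $\chi_i$,

$$h/D=\eta+\epsilon\chi_i\cos\varphi_i+\epsilon N^{-1}\chi_i'\sin\varphi_i .$$

Thus $h\asymp D$ if $\epsilon_0$ is small. Moreover, $-h^{-3}\partial_{\theta_i}u=\dfrac{\epsilon\ell}{ND^2}\,\Gamma_i$, where

$$\Gamma_i=\frac{\chi_i\cos\varphi_i}{(h/D)^3}=\frac{\chi_i}{\eta^3}\cos\varphi_i-3\epsilon\frac{\chi_i^2}{\eta^4}\cos^2\varphi_i+O\Big(\epsilon^2+\frac\epsilon N\Big).\tag{C.1}$$

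The kernel of $\mathcal L$ has a basis $\pi_j=\zeta^j+O(\ell^2)$, $j=0,1,2$, where the error is measured in $C^{11}([-K,K])$. Integrate by parts eleven times in the first term of (C.1), and once in the oscillating part of the second. This gives

$$\mathbf A_{ji}:=\int\Gamma_i\pi_j\,d\zeta=-\frac{3\epsilon}2\Big(\int\chi_i^2\eta^{-4}\zeta^j\,d\zeta+O(\epsilon_0)\Big).$$

The matrix of integrals on the right has determinant

$$\iiint\prod_{i<j}(\zeta_j-\zeta_i)\ \prod_{i=1}^3\chi_i(\zeta_i)^2\eta(\zeta_i)^{-4}\ d\zeta_1\,d\zeta_2\,d\zeta_3 .$$

The supports lie in disjoint closed intervals, so the integrand has one sign and the determinant is bounded away from zero. The same holds with any weight bounded above and below in place of $\eta^{-4}$. Hence $|\mathbf A^{-1}|\le C/\epsilon$ for small $\epsilon_0$.

Let $\mathbf m_j=\int y\pi_j\,d\zeta$, so that $|\mathbf m|\le C\varrho$. The function $\tilde y=y+\sum_i\mathbf c_i\Gamma_i$ is balanced exactly when $\mathbf c=-\mathbf A^{-1}\mathbf m$. Thus $|\mathbf c|\le C\varrho/\epsilon$ and $\omega=ND^2\mathbf c/(\epsilon\ell)$. This proves uniqueness, smooth dependence and the first two bounds.

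Since $\kappa(0)=\kappa'(0)=0$, three integrations by parts give $\mathcal K(\chi_i\eta^{-3}\cos\varphi_i)=O(\ell^3N^{-3})$ on the interval that supports $\tilde y$. By (C.1), $|\mathcal K\Gamma_i|\le C\ell^3(N^{-3}+\epsilon)$ there, while $|\mathcal Ky|\le C\varrho\ell^3$. Outside that interval, $\mathcal K\tilde y=0$. This proves the third bound.

Under the hypotheses of the last assertion, $|\partial_t\Gamma_i|+|\dot{\mathbf A}|\le C\Lambda$ and $|\dot{\mathbf m}|\le C\Lambda\varrho$. Hence

$$|\dot{\mathbf c}|=\big|\mathbf A^{-1}(\dot{\mathbf m}+\dot{\mathbf A}\mathbf c)\big|\le C\Lambda\varrho/\epsilon^2,$$

and the bound on $\tilde y_t$ follows. ∎

## References

[1] S. Alrashidy, A. Kalogirou, D. Kalise, and K. G. van der Zee, *Optimal control of thin-film flow on a flexible topography*, arXiv:2506.15340, 2025.

[2] J. A. Bárcena-Petisco and E. Zuazua, *Tracking controllability for the heat equation*, arXiv:2310.00314, 2023.

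[3] F. Bernis and A. Friedman, *Higher order nonlinear degenerate parabolic equations*, J. Differential Equations, 83 (1990), pp. 179–206.

[4] R. Cimpeanu, S. N. Gomes, and D. T. Papageorgiou, *Active control of liquid film flows: beyond reduced-order models*, Nonlinear Dynamics, 104 (2021), pp. 267–287.

[5] C. Heining and N. Aksel, *Gravity-driven film flow: design of bottom topography*, COMSOL Conference, 2009.

[6] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[7] M. Klein and A. Prohl, *Optimal control for the thin film equation: convergence of a multi-parameter approach to track state constraints avoiding degeneracies*, Comput. Methods Appl. Math., 16 (2016), pp. 685–702.

[8] P. D. Lax, *Hyperbolic systems of conservation laws II*, Comm. Pure Appl. Math., 10 (1957), pp. 537–566.

[9] P. Morin and C. Samson, *Practical stabilization of driftless systems on Lie groups: the transverse function approach*, IEEE Trans. Automat. Control, 48 (2003), pp. 1496–1508.

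[10] A. Pandey et al., *Optimal free-surface pumping by an undulating carpet*, Nature Communications, 14 (2023), 7735.

[11] M. Sellier, *Substrate design or reconstruction from free surface data for thin film flows*, Phys. Fluids, 20 (2008).

[12] A. H. Shapiro, M. Y. Jaffrin, and S. L. Weinberg, *Peristaltic pumping with long wavelengths at low Reynolds number*, J. Fluid Mech., 37 (1969), pp. 799–825.

[13] A. B. Thompson, S. N. Gomes, G. A. Pavliotis, and D. T. Papageorgiou, *Stabilising falling liquid film flows using feedback control*, Phys. Fluids, 28 (2016), 012107.

[14] A. W. Wray, R. Cimpeanu, and S. N. Gomes, *Electrostatic control of the Navier–Stokes equations for thin films*, Phys. Rev. Fluids, 7 (2022), L122001.
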